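# Slices and Spectra: A Sharp Oracle Threshold for Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n\times n$ tensor of fixed Tucker rank is determined by $O(n)$ Gaussian measurements, yet the known scalable algorithms need order $n^{3/2}$. This paper locates that barrier exactly, with no hardness assumption, for every algorithm that accesses the measurement tensors through matrix–vector products with their unfoldings. This class contains iterative spectral initialization, scaled gradient descent, and Newton-type methods with the full Hessian. Let $m_{\mathsf c}=n^{3/2}\|\mathcal X_\star\|_{\mathsf F}^2/\sigma_{\max}^2(\mathcal X_\star)$. With $m\ge(1+\varepsilon)m_{\mathsf c}$ measurements, $O(\log n)$ products give a constant correlation with the truth. With $n\lesssim m\le(1-\varepsilon)m_{\mathsf c}$, we prove that $\Theta(n^2/m)$ products are necessary and sufficient, even with unlimited computation and memory. The complexity therefore jumps from $O(\log n)$ to $\Theta(\sqrt n)$ at $m_{\mathsf c}$. The proof compares the true experiment with a bilinear one whose posterior is strongly log-concave.

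## 1 Introduction

Low-rank tensor models describe multi-way data with few parameters. Fitting them efficiently appears to require far more samples than the parameter count suggests.

### 1.1 Low-rank tensor regression

We observe
$$y_i=\langle\mathcal A_i,\mathcal X_\star\rangle,\qquad i=1,\dots,m,$$
where the $\mathcal A_i\in\mathbb R^{n\times n\times n}$ have i.i.d. standard Gaussian entries and $\mathcal X_\star$ has multilinear rank at most $(r,r,r)$. The rank $r$ is fixed throughout.

Tong, Ma, Prater-Bennette, Tripp and Chi [TMP+22] showed that scaled gradient descent (ScaledGD) on the Tucker factors converges at a rate free of the condition number. Their local analysis needs only $m\gtrsim n$. Their spectral initialization needs $m\gtrsim n^{3/2}$, and they identify initialization as the main obstacle.

### 1.2 Can a better initialization exist?

Their algorithm needs only a limited kind of access to the data. Both the spectral step, when done by subspace iteration, and the gradient steps consist of products with the unfoldings $\mathcal M_k(\mathcal A_i)\in\mathbb R^{n\times n^2}$ and their transposes. The same is true of higher-order orthogonal iteration, alternating least squares, Gauss–Newton and Newton's method. This suggests a question that can be settled without complexity assumptions.

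> *Can any method built from a small number of such products succeed with fewer samples than the spectral initialization?*

### 1.3 A new lower bound

We show that the answer is no, even in the leading constant. We also determine the number of products needed below the spectral threshold. Table 1 gives the result for rank one.

| Sample size | Queries needed for constant correlation |
|---|---|
| $m\ge(1+\varepsilon)n^{3/2}$ | $O(\log n)$, by unfolding [MR14, BHH23, Fel23] |
| $Cn\le m\le(1-\varepsilon)n^{3/2}$ | $\Theta(n^2/m)$ (**this paper**) |

*Table 1. Query complexity at rank one. For a general Tucker core, $n^{3/2}$ is multiplied by $\|\mathcal X_\star\|_{\mathsf F}^2/\sigma_{\max}^2(\mathcal X_\star)$.*

The main contribution is the lower bound.

- It is **unconditional**. Adaptivity, memory, precision and computation between queries are unrestricted.
- The **threshold is sharp**. The bound holds up to $(1-\varepsilon)m_{\mathsf c}$ and fails at $(1+\varepsilon)m_{\mathsf c}$.
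- The **rate is tight** up to a constant factor, from the information-theoretic scale $m\asymp n$ to the threshold.

A single query can return $n^2$ numbers per measurement tensor. An argument that only counts revealed numbers would therefore have to distinguish $O(\log n)$ queries just above the threshold from $c\sqrt n$ queries just below it. Our proof instead identifies the one mechanism that amplifies correlation and computes its gain exactly.

### 1.4 Additional related works

**Evidence for the gap.** For the spiked tensor model [MR14], the exponent $3/2$ is supported by sum-of-squares and low-degree bounds [HSS15, KWB19] and by reductions from hypergraphic planted clique [ZX18]. Low-degree evidence for tensor regression appears in [LZ24]. The sharp transition of the unfolding estimator is due to [BHH23, Fel23], and Theorem 2(a) adapts it to regression. Those two papers analyze one estimator, whereas we need a converse for all adaptive algorithms.

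**Unconditional lower bounds.** Simchowitz, El Alaoui and Recht [SER18] proved logarithmic lower bounds on matrix–vector products for PCA. Our use of a truncated likelihood ratio follows their approach. Kacham and Woodruff [KW23] gave nearly logarithmic round lower bounds for adaptive sensing, with extensions to tensors. Dudeja and Hsu [DH24] showed that asymmetric tensor PCA of order three needs samples × passes × memory of order about $n^3$. The recent paper [OT27] determines the optimal number of vector-valued contractions for spherical tensor PCA, by an argument based on the dimension of the observations. To our knowledge, no polynomial lower bound was available near $m=n^{3/2}$ for an oracle that returns entire slices.

**Techniques.** Conditioning on a few hidden coordinates to simplify a posterior is known as pinning [Mon08]. We also use the polynomial concentration inequality of Adamczak and Wolff [AW15], which extends that of Latała [Lat06].

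### 1.5 Notation

As in [TMP+22], $(U,V,W)\cdot\mathcal S$ is the Tucker product, $\mathcal M_k$ is the mode-$k$ unfolding, and $\sigma_{\max}(\mathcal X)=\max_k\|\mathcal M_k(\mathcal X)\|$. We write $|\cdot|$ for the Euclidean or Frobenius norm of a vector, matrix, tensor or linear map, and $\|\cdot\|$ for the spectral norm. The correlation of two tensors is $\operatorname{corr}(\mathcal X,\mathcal X')=|\langle\mathcal X,\mathcal X'\rangle|/(|\mathcal X||\mathcal X'|)$, taken to be $0$ if either vanishes. Unless stated otherwise, the constants $C,C_0,C_1$ and those hidden in $\lesssim$ depend only on $r$.

## 2 Main Results

### 2.1 Models and assumptions

We normalize $|\mathcal X_\star|=1$.

**Definition 1 (Oracle).** The algorithm receives $y$ and makes adaptive queries of two kinds.

- A *slice* specifies a mode $k$ and a vector $e\in\mathbb R^n$. It returns $\mathcal M_k(\mathcal A_i)^\top e\in\mathbb R^{n^2}$ for every $i\le m$.
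- A *sketch* specifies up to $n$ arbitrary tensors $\mathcal E_j$. It returns $\langle\mathcal A_i,\mathcal E_j\rangle$ for all $i,j$.

A product $\mathcal M_k(\mathcal A_i)v$ with $v\in\mathbb R^{n^2}$ is a sketch. For a Tucker or CP model whose factors have $R$ columns, take the $3R$ slices along these columns. They determine the value, gradient and Hessian of any loss $\sum_i\ell_i(\langle\mathcal A_i,\mathcal X\rangle,y_i)$ with respect to the factors and the core.

**Definition 2 (Random Tucker tensor).** Fix a core $\mathcal S\in\mathbb R^{r\times r\times r}$ with $|\mathcal S|=1$, and let $\sigma=\sigma_{\max}(\mathcal S)\in[r^{-1/2},1]$. For $F=(U,V,W)\in(\mathbb R^{n\times r})^3$ write $\mathcal X(F)=(U,V,W)\cdot\mathcal S$. Draw $F$ standard Gaussian and set $\mathcal X_\star=\mathcal X(F)/|\mathcal X(F)|$.

The singular values of the unfoldings of $\mathcal X_\star$ converge in probability to those of $\mathcal S$. The algorithm may know $\mathcal S$.

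### 2.2 The lower bound

**Theorem 1.** For every $r$ and $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds. Let $\mathcal X_\star$ be as in Definition 2, let $n\ge n_0$, and suppose
$$n\le m\le(1-\varepsilon)\,n^{3/2}/\sigma^2 .$$
Then the output $\widehat{\mathcal X}$ of any randomized algorithm making at most $cn^2/m$ queries satisfies
$$\operatorname{corr}^2(\widehat{\mathcal X},\mathcal X_\star)\le\varepsilon n/m$$
with probability at least $1-\exp(-cn^2/m)$.

The measurements are noiseless. Independent additive noise can be simulated by the algorithm, so the bound also holds with noise.

### 2.3 Matching algorithms

Both algorithms work with $\mathcal Y=|y|^{-1}\sum_iy_i\mathcal A_i$.

**Algorithm 1 (above the threshold).**

1. For each mode $k$, run $O(\log n)$ steps of the power method on $G_k+3I$ from a random start, where
$$G_k=n^{-3/2}\big(\mathcal M_k(\mathcal Y)\mathcal M_k(\mathcal Y)^\top-n^2I\big).$$
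2. Keep the unit vector $\hat u$ with the largest Rayleigh quotient, and relabel its mode as mode 1.
3. Output $\hat u\otimes\widehat M$, where $\widehat M$ is the best rank-$r$ approximation of the slice $\mathcal Y(\hat u,\cdot,\cdot)$.

**Algorithm 2 (below the threshold).**

1. Query $L$ mode-1 slices along uniformly random orthonormal directions.
2. Compute a best multilinear-rank-$(r,r,r)$ approximation of the resulting $L\times n\times n$ tensor. Let $P_V,P_W$ project onto its mode-2 and mode-3 subspaces.
3. Run ScaledGD from the truncated higher-order SVD of $(I,P_V,P_W)\cdot\mathcal Y/\sqrt m$.

Step 2 of Algorithm 2 makes no queries. We do not claim that it runs in polynomial time.

**Theorem 2.** Let $\mathcal X_\star$ be any unit tensor of multilinear rank $(r,r,r)$. Each of the following holds with probability $1-o(1)$.

- **(a)** If $m\ge(1+\varepsilon)n^{3/2}/\sigma_{\max}^2(\mathcal X_\star)$, Algorithm 1 makes $O_\varepsilon(\log n)$ queries and achieves correlation at least $c(r,\varepsilon)>0$. For $r=1$, a further $O(\log(2/\delta))$ queries give error at most $\delta$.
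- **(b)** Let $\kappa$ bound the condition number of $\mathcal X_\star$. If $m\ge C_{r,\kappa}n$, Algorithm 2 with $L=\min\{n,\lceil C_{r,\kappa}n^2/m+\log n\rceil\}$ reaches error $\delta$ using $L+O_r(\log(2/\delta))$ slices.

## 3 Analysis

We first treat the *spiked model* $\mathcal Y=\lambda\mathcal X_\star+\mathcal Z$, where $\mathcal Z$ is a standard Gaussian tensor and the queries are applied to $\mathcal Y$.

Consider a deterministic algorithm with $T$ rounds. Let $P_t$ project onto the span of all tensors measured in the first $t$ rounds, and let $Q_t\preceq P_t$ project onto the span of the slices alone. Put $\Pi_t=P_t-P_{t-1}$ and $Q_t^\perp=I-Q_t$. Then
$$\operatorname{rank}(P_t-Q_t)\le nT. \tag{1}$$
The new information in round $t$ is $\mathcal Y_t=\Pi_t(\lambda\mathcal X_\star+\mathcal Z_t)$, with fresh standard Gaussian noise $\mathcal Z_t$. We may assume that the slice directions $e_t$ within each mode are orthonormal.

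For a small constant $\alpha>0$ set
$$\theta=\frac{\lambda}{n^{3/2}},\qquad s=\frac{\alpha n^2}{\lambda^2},\qquad\tau=\frac{\sigma^2\lambda^2}{n^{3/2}} .$$

**Proposition 1.** Let $\alpha\le\alpha_0(r,\varepsilon)$ and $n\ge n_0(r,\varepsilon,\alpha)$. Suppose that $\lambda^2\ge n/2$, $\tau\le1-\varepsilon$ and $1\le T\le\alpha s$. Then, in the spiked model,
$$\mathbb P\big(|P_T\mathcal X_\star|^2>C_0s/n\big)\le e^{-\varepsilon^2s/200}.$$

These hypotheses are in force in Lemmas 1–4. They imply
$$\theta^2ns=\alpha,\qquad \alpha\sqrt n/r\le s\le2\alpha n,\qquad\theta^2n^{3/2}=\tau/\sigma^2\le r. \tag{2}$$

### 3.1 A warm-up: where the threshold comes from

This subsection is intuition only. Take $r=1$, so that the signal is about $\theta\,u\otimes v\otimes w$. Suppose the projection of $u$ onto the slice directions has squared norm $s$.

Given this projection, the slices form a spiked matrix model for $(v,w)$. It is subcritical because $\theta^2ns\ll1$. The slices do not reveal $v$ or $w$, but they create a posterior cross-covariance $\Gamma$ with $|\Gamma|^2\approx\theta^2n^2s$.

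A sketch can now measure the tensors $e\otimes\Gamma$. This is a linear observation of $u$ with total signal energy
$$\theta^2n|\Gamma|^2=\theta^4n^3s=\tau^2s .$$
One cycle thus multiplies the overlap $s$ by $\tau^2$. The proof shows that everything else the algorithm can do has an effect of lower order.

### 3.2 Proof outline for the spiked model (Proposition 1)

**Pinned coordinates.** If round $t$ is a mode-1 slice, let $z_t=U^\top e_t\in\mathbb R^r$, and use $V$ or $W$ for the other modes. For a sketch let $z_t=0$. Let $H\subset\mathbb R^{3nr}$ be the space of triples whose columns lie in the span of the slice directions of their mode. Then $\dim H\le rT$, and the projection $\bar F$ of $F$ onto $H$ satisfies $|\bar F|^2=\sum_t|z_t|^2$. The algorithm does not see the $z_t$. Only the analysis conditions on them.

Define the quadratic map $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ and the linear operator $\mathcal R$ by
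$$\Theta(F)=\big((I,V,W)\cdot\mathcal S,\ (U,I,W)\cdot\mathcal S,\ (U,V,I)\cdot\mathcal S\big),\qquad \mathcal R=\sum_{t\le T}\Pi_tQ_t^\perp .$$
The operator $\mathcal R$ collects what is measured outside the slices.

**Lemma 1 (Geometry of the queries).**

- **(a)** For a sketch, $\Pi_tQ_t=0$. For a mode-1 slice, $\Pi_tQ_t\mathcal X(F)=\Pi_t\big((e_tz_t^\top,I,I)\cdot\Theta_1(F)\big)$, and similarly for the other modes.
- **(b)** $|P_T\mathcal X-\mathcal R\mathcal X|\le|Q_T\mathcal X|$ for every tensor $\mathcal X$.
- **(c)** Fill $3-i$ input modes of $\mathcal R$ with a tensor of unit Frobenius norm and leave $i$ modes free. The resulting linear map has Frobenius norm at most $N_i$, where
$$N_0=2,\qquad N_1=2\sqrt n,\qquad N_2=4\sqrt{nT},\qquad N_3=\sqrt n\,T .$$

**A bilinear experiment.** Let $\tilde z_t=z_t\,\mathbf 1\{\sum_{j\le t}|z_j|^2\le s\}$. For a mode-1 slice define the linear map
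$$\mathcal C_t\Theta=\theta\,\Pi_t\big((e_t\tilde z_t^\top,I,I)\cdot\Theta_1\big).$$
Define $\mathcal C_t$ similarly for the other modes, and let $\mathcal C_t=0$ for a sketch. Let $\mathbb P_1$ be the law under which $F$ is standard Gaussian and the same algorithm receives
$$\mathcal Y_t=\mathcal C_t\Theta(F)+\Pi_t\mathcal Z_t .$$
Let $\mathbb P_0$ be the law under which it receives $\Pi_t\mathcal Z_t$. Put $K=\sum_t\mathcal C_t^*\mathcal Y_t$ and $\mathcal G=\sum_t\mathcal C_t^*\mathcal C_t$, so that $\|\mathcal G\|\le\theta^2s$. With these coefficients held fixed, define
$$\Phi(F')=\langle K,\Theta(F')\rangle-\tfrac12\langle\Theta(F'),\mathcal G\,\Theta(F')\rangle,\qquad F'\in\mathbb R^{3nr}.$$
The function $\Phi$ is even, and $d\mathbb P_1/d\mathbb P_0=e^{\Phi(F)}$.

Let $\mathsf T$ be the event that all singular values of $U,V,W$ lie within $2\sqrt s$ of $\sqrt n$. Then $\mathbb P(\mathsf T^c)\le6e^{-s/2}$ by [DS01]. On $\mathsf T$,
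$$|F|^2\le12rn,\qquad\Big|\frac{n^{3/2}}{|\mathcal X(F)|}-1\Big|\lesssim\sqrt{s/n},\qquad|Q_t\mathcal X(F)|^2\lesssim n^2\sum_{j\le t}|z_j|^2. \tag{3}$$

**Lemma 2 (Small curvature).** There is $\nu=C\sqrt\alpha$ such that the event $\mathsf G$ defined by the three bounds
$$\|\nabla^2\langle K,\Theta(\cdot)\rangle\|\le\nu,\qquad\sup_{|F'|\le5\sqrt{rn}}\|\nabla^2\Phi(F')\|\le\nu,\qquad|K|\le(1+\nu)\,\theta n\sqrt s$$
satisfies $\mathbb P_1(\mathsf T\cap\mathsf G^c)\le e^{-n}$.

We take $\alpha$ small enough that $\nu\le\varepsilon/24$. The next two lemmas have sharp leading constants.

**Lemma 3 (The pinned coordinates stay small).**
$$\mathbb P_1\big(\mathsf T\cap\mathsf G\cap\{|\bar F|^2>s\}\big)\le2e^{-(1/2-3\nu)s}.$$

**Lemma 4 (Signal outside the slices).**
$$\mathbb P_1\Big(\mathsf T\cap\mathsf G\cap\{|\bar F|^2\le s\}\cap\big\{\theta|\mathcal R\mathcal X(F)|>(\tau+C_1\sqrt\alpha)\sqrt s\big\}\Big)\le e^{-s}.$$

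The four lemmas are proved in Appendices A and B.

*Proof of Proposition 1.* Write $\mathcal X=\mathcal X(F)$. Call round $t$ *safe* if
$$\sum_{j\le t}|z_j|^2\le s\qquad\text{and}\qquad\theta^2\sum_{j\le t}|\Pi_jQ_j^\perp\mathcal X|^2\le(\tau+C_1\sqrt\alpha)^2s .$$
Let $t_*$ be the last safe round, or $0$ if there is none. Given $F$, whether round $t$ is safe is determined before its response is drawn. Lemmas 2–4 give
$$\mathbb P_1(\mathsf T,\ t_*<T)\le4e^{-(1/2-3\nu)s}. \tag{4}$$

Let $\rho=n^{3/2}/|\mathcal X|$. By Lemma 1(a), in a safe round the means of $\mathcal Y_t$ under the spiked law and under $\mathbb P_1$ differ by
$$d_t=\theta\,\Pi_tQ_t^\perp\mathcal X+(\rho-1)\theta\,\Pi_t\mathcal X .$$
Apply Lemma 1(b) to the first $t_*$ rounds and use (3). On $\mathsf T$,
$$|P_{t_*}\mathcal X|\lesssim n\sqrt s+\sqrt s/\theta. \tag{5}$$
By (2) and (3), it follows that $|\rho-1|\,\theta|P_{t_*}\mathcal X|\lesssim\sqrt{\alpha s}$. Hence, for small $\alpha$,
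$$\sum_{t\le t_*}|d_t|^2\le(\tau+C\sqrt\alpha)^2s\le(1-\varepsilon)s .$$

Under the spiked law, the log-likelihood ratio of the first $t_*$ responses against $\mathbb P_1$ is
$$\sum_{t\le t_*}\langle d_t,\mathcal Z_t\rangle+\tfrac12\sum_{t\le t_*}|d_t|^2.$$
Given $F\in\mathsf T$, the first sum exceeds $\varepsilon s/8$ with probability at most $e^{-\varepsilon^2s/128}$. On the complement we change measure and use (4):
$$\mathbb P(\mathsf T,\ t_*<T)\le e^{-\varepsilon^2s/128}+4\exp\Big(\Big[\frac{1-\varepsilon}2+\frac\varepsilon8-\frac12+3\nu\Big]s\Big)\le e^{-\varepsilon^2s/128}+4e^{-\varepsilon s/4}.$$

On $\mathsf T\cap\{t_*=T\}$, (5) gives $|P_T\mathcal X_\star|^2\lesssim s/n+s/\lambda^2\lesssim s/n$. Adding $\mathbb P(\mathsf T^c)$ and using that $s$ is large completes the proof. ∎

### 3.3 Proof outline for tensor regression (Theorem 1)

In noiseless regression the design has zero conditional variance along $\mathcal X_\star$. The next lemma shows that this extra information is of little use while the overlap is small.

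**Lemma 5 (Transfer).** Fix $\mathcal X_\star$, $y$ and $\beta\in(0,1/2]$. Let $\mathbb P_{\rm reg}$ be the law of the regression transcript given $(\mathcal X_\star,y)$. Let $\mathbb P_{\rm sp}$ be its law when the design is replaced by $\mathcal A_i=y_i\mathcal X_\star+\mathcal Z^{(i)}$, with independent standard Gaussian tensors $\mathcal Z^{(i)}$. Then
$$\mathbb P_{\rm reg}\big(|P_T\mathcal X_\star|^2>\beta\big)\le e^{m\beta^2/2}\ \mathbb P_{\rm sp}\big(|P_T\mathcal X_\star|^2>\beta\big)^{1/2}.$$

*Proof of Theorem 1.* Append $\widehat{\mathcal X}$ as a last sketch, so that $\operatorname{corr}(\widehat{\mathcal X},\mathcal X_\star)\le|P_T\mathcal X_\star|$.

The vector $y\sim\mathcal N(0,I_m)$ is independent of $\mathcal X_\star$. Except with probability $e^{-\Omega(\varepsilon^2m)}$, the number $\lambda^2:=|y|^2$ lies in $[m/2,(1+\varepsilon/2)m]$. Condition on such a $y$ and on the algorithm's random seed.

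Under $\mathbb P_{\rm sp}$, rotate $\mathbb R^m$ so that $y$ lies on the first axis. The design becomes one spiked tensor of strength $\lambda$ and $m-1$ tensors of pure noise, which can be added to the seed. If $c$ is small, Proposition 1 applies with $\varepsilon/2$ in place of $\varepsilon$.

Take $\beta=C_0s/n\le2C_0\alpha n/m$. Then $m\beta^2/2\le C_0^2\alpha s$. Average Lemma 5 over $\mathcal X_\star$ and use Jensen's inequality:
$$\mathbb P\big(|P_T\mathcal X_\star|^2>\beta\mid y\big)\le\exp\big(C_0^2\alpha s-\varepsilon^2s/1600\big).$$
Since $s\asymp\alpha n^2/m$, choosing first $\alpha$ and then $c$ small proves the theorem. ∎

**Remark (slices alone).** If there are no sketches, then $\mathcal R=0$. Lemma 4 is then unnecessary, and $\tau$ can be replaced by $0$ in the definition of a safe round. The other steps use the upper bound on $m$ only to make $s$ large. Hence Theorem 1 holds for all $n\le m=o(n^2)$ when the algorithm uses only slices and its output lies in their span. In particular, any first- or second-order method on factors of bounded width, started at random, needs $\Omega(n^2/m)$ evaluations. This includes ScaledGD, whose random initialization was raised as a question in [TMP+22].

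## 4 Discussions

For algorithms based on products with the unfoldings, the spectral method has the optimal sample threshold for attaining constant correlation, unless the number of products grows to order $\sqrt n$. Three questions remain outside this paper.

- **General computation.** With $n$ slices the whole design is revealed. Theorem 1 therefore does not exclude all polynomial-time algorithms.
- **Unstructured queries.** We allow $T$ slices and $nT$ arbitrary linear measurements. We do not determine the complexity when each query may contain $n^2$ arbitrary measurements.
- **Completion and growing rank.** The proof uses Gaussian measurements, and its constants depend on $r$. It does not cover entrywise sampling.

## A Preliminaries

### A.1 Strongly log-concave measures

Let $\pi$ have density $e^{-\psi}$ on a convex subset of an affine space, with $\nabla^2\psi\succeq\frac12I$. Such a measure satisfies a logarithmic Sobolev inequality with an absolute constant. We use four consequences. The first three are standard [BGL14], and the fourth is from [AW15].

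- **(F1)** $\operatorname{Var}_\pi f\le2\,\mathbb E_\pi|\nabla f|^2$.
- **(F2)** $\mathbb E_\pi e^{f-\mathbb E_\pi f}\le e^{\operatorname{Lip}(f)^2}$.
- **(F3)** $W_2^2(\pi',\pi)\le4\,\mathrm{KL}(\pi'\|\pi)\le4\,\mathbb E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2$.
- **(F4)** For a polynomial $f$ of degree at most four and $q\ge2$,
$$\|f-\mathbb E_\pi f\|_{L^q(\pi)}\le C\sum_{d=1}^4\sum_{\mathcal J}q^{|\mathcal J|/2}\,\|\mathbb E_\pi\nabla^df\|_{\mathcal J}.$$

In (F4), $\mathcal J$ ranges over the partitions of the $d$ indices. The norm $\|\mathcal B\|_{\mathcal J}$ is the largest inner product of $\mathcal B$ with a product of unit Frobenius tensors, one for each block of $\mathcal J$.

For random vectors $A,B$ one has $|\operatorname{Cov}(A,B)|^2\le\|\operatorname{Cov}B\|\,\mathbb E|A|^2$. Applying this to an optimal coupling gives
$$|\operatorname{Cov}\pi-\operatorname{Cov}\pi'|\le\big(\|\operatorname{Cov}\pi\|^{1/2}+\|\operatorname{Cov}\pi'\|^{1/2}\big)\,W_2(\pi,\pi'). \tag{6}$$

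### A.2 Proof of Lemma 1

Write $\Delta_t=Q_t-Q_{t-1}$ and $D=nT$. Since $Q_{t-1}\preceq P_{t-1}$, we have $\Pi_tQ_t=\Pi_t\Delta_t$.

**Part (a).** For a sketch, $\Delta_t=0$. For a mode-1 slice, the tensor $(e_te_t^\top,I,I)\cdot\mathcal X-\Delta_t\mathcal X$ lies in the range of $Q_{t-1}$, so $\Pi_t$ annihilates it. Moreover $(e_te_t^\top,I,I)\cdot\mathcal X(F)=(e_tz_t^\top,I,I)\cdot\Theta_1(F)$.

**Part (b).** We have $P_T-\mathcal R=\sum_t\Pi_t\Delta_t$. Each of the families $(\Pi_t)$ and $(\Delta_t)$ consists of mutually orthogonal projections. Therefore
$$|(P_T-\mathcal R)\mathcal X|^2\le\sum_t|\Delta_t\mathcal X|^2=|Q_T\mathcal X|^2.$$

**Part (c).** Part (b) gives $\|\mathcal R\|\le2$, which yields $N_0$ and $N_1$. The operator $\Pi_tQ_t^\perp=\Pi_t(P_t-Q_t)$ is a contraction of rank at most $D$ by (1). Hence $|\mathcal R|^2\le TD$, which yields $N_3$.

The bound $N_2$ follows the usual proof of Hardy's inequality. Fix a unit vector $u$, say in mode 1, and let $J$ be the isometry $M\mapsto u\otimes M$. Put $A_t=Q_t^\perp J$ and $B_t=\Delta_tJ$, so that $A_{t-1}=A_t+B_t$. We must bound $w=\sum_t|\Pi_tA_t|^2$.

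Compute $|P_tA_{t-1}|^2$ in two ways:
$$|P_tA_t|^2+|B_t|^2=|P_{t-1}A_{t-1}|^2+|\Pi_tA_t+\Pi_tB_t|^2 .$$
Since $|B_t|^2-|\Pi_tB_t|^2=|P_{t-1}B_t|^2$, this becomes
$$|\Pi_tA_t|^2=|P_tA_t|^2-|P_{t-1}A_{t-1}|^2+|P_{t-1}B_t|^2-2\langle\Pi_tA_t,B_t\rangle. \tag{7}$$

Let $b_t^2$ be the sum of the $D$ largest squared singular values of $B_t$. We have $P_{t-1}B_t=(P_{t-1}-Q_{t-1})B_t$ and $\operatorname{rank}(\Pi_tA_t)\le D$. Therefore
$$|P_{t-1}B_t|\le b_t,\qquad|\langle\Pi_tA_t,B_t\rangle|\le b_t|\Pi_tA_t| .$$
For a mode-1 slice, $\|B_t\|\le|\langle u,e_t\rangle|$. For a slice in another mode, $B_t$ is a contraction of rank at most $n$. Thus $\sum_tb_t^2\le D+nT=2D$.

Sum (7) over $t$ and use $|P_TA_T|^2\le D$. This gives $w\le3D+2\sqrt{2Dw}$, so $w\le16D$. ∎

## B Proofs for the Spiked Model

We use $|\Theta(F')|\le|F'|^2$ and $\|\nabla\Theta(F')\|\lesssim|F'|$ throughout.

### B.1 Proof of Lemma 2

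Condition on $F\in\mathsf T$. Then $K=\mathcal G\Theta(F)+K_T^0$, where $K_t^0=\sum_{j\le t}\mathcal C_j^*\mathcal Z_j$ is a martingale. By (2) and (3), $|\mathcal G\Theta(F)|\lesssim\theta^2sn=\alpha$.

**The two Hessian bounds.** For a fixed unit $h\in\mathbb R^{3nr}$, the variable $\langle K_T^0,\Theta(h)\rangle$ is sub-Gaussian with variance proxy $\theta^2s$. It is a quadratic form in $h$. A $1/4$-net of size $9^{3nr}$ therefore shows that its supremum over the unit sphere is at most $C\theta\sqrt{sn}=C\sqrt\alpha$ in absolute value, except with probability $e^{-2n}$. This gives the first bound. On the ball of radius $5\sqrt{rn}$, the quartic part of $\Phi$ has Hessian of norm at most $C\theta^2sn=C\alpha$. This gives the second.

**The norm of $K$.** We have $\|\mathcal C_t\|\le\theta|\tilde z_t|$ and $|\mathcal C_t|\le\theta n|\tilde z_t|$. By Gaussian concentration, except with probability $2Te^{-2n}$, every $t$ satisfies
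$$|\mathcal C_t^*\mathcal Z_t|\le\theta|\tilde z_t|(n+2\sqrt n),\qquad\langle K^0_{t-1},\mathcal C_t^*\mathcal Z_t\rangle\le2\sqrt n\,\theta|\tilde z_t|\,|K_{t-1}^0| .$$
Let $M=\max_t|K_t^0|$. Expand the square and use $\sum_t|\tilde z_t|\le\sqrt{Ts}$:
$$M^2\le\theta^2s(n+2\sqrt n)^2+4M\theta\sqrt{nTs}.$$
Since $T\le2\alpha^2n$, we get $M\le(1+C\alpha)\theta n\sqrt s$ for large $n$. The term $\mathcal G\Theta(F)$ is smaller than $\theta n\sqrt s$ by a factor $O(\theta\sqrt s)=O(\sqrt{\alpha/n})$. This gives the third bound. ∎

### B.2 Proof of Lemma 3

Under $\mathbb P_0$, the responses and $H$ are independent of $F$. The coordinates $z_t$ are taken along orthonormal directions determined by the responses. List them in order and extend the directions to an orthonormal family of size $rT$. The resulting coordinate vector $\omega$ is $\mathcal N(0,I_{rT})$, is independent of the responses, and satisfies $|\bar F|\le|\omega|$.

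Given $\omega$, the maps $\mathcal C_t$ are predictable. For each fixed $F'$, the variable $e^{\Phi(F')}$ is therefore the final value of a mean-one martingale. With $F'$ an independent standard Gaussian,
$$Z:=\mathbb E_{F'}e^{\Phi(F')}\quad\text{satisfies}\quad\mathbb E_0[Z\mid\omega]=1. \tag{8}$$

Work on $\mathsf G$. For $a\in H$ with $|a|^2\le12rn$, define
$$\Psi(a)=\mathbb E_\zeta\big[e^{\Phi(a+\zeta)}\mathbf 1\{|\zeta|^2\le12rn\}\big],$$
where $\zeta$ is standard Gaussian on $H^\perp$. By Taylor's theorem,
$$|\Phi(a+\zeta)-\Phi(\zeta)-\langle\nabla\Phi(\zeta),a\rangle|\le\nu|a|^2/2 .$$
The measure proportional to $e^{\Phi(\zeta)-|\zeta|^2/2}$ on the ball is even and strongly log-concave. The function $\zeta\mapsto\langle\nabla\Phi(\zeta),a\rangle$ is odd and $\nu|a|$-Lipschitz. Jensen's inequality and (F2) give
$$e^{-\nu|a|^2/2}\,\Psi(0)\le\Psi(a)\le e^{\nu|a|^2}\,\Psi(0).$$
A standard Gaussian $a\in H$ has $|a|^2\le2rT$ with probability at least $1/2$. Hence $Z\ge\frac12e^{-\nu rT}\Psi(0)$.

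The event $\mathsf G$ and the function $\Phi$ depend only on the responses and $\bar F$. Given these, $F-\bar F$ is standard Gaussian on $H^\perp$ under $\mathbb P_0$. Consequently
$$\begin{aligned}
\mathbb P_1(\mathsf T\cap\mathsf G\cap\{|\bar F|^2>s\})&\le\mathbb E_0\big[\mathbf 1_{\mathsf G}\,\mathbf 1\{s<|\bar F|^2\le12rn\}\,\Psi(\bar F)\big]\\
&\le2e^{\nu rT}\,\mathbb E_0\big[Z\,e^{\nu|\omega|^2}\mathbf 1\{|\omega|^2>s\}\big]\\
&\le2e^{\nu rT}\,e^{-(1/2-2\nu)s}\,(2\nu)^{-rT/2}.
\end{aligned}$$
The last line uses (8) and $\mathbb Ee^{(1/2-\nu)|\omega|^2}=(2\nu)^{-rT/2}$. Since $T\le\alpha s$ and $\nu\asymp\sqrt\alpha$, the factors involving $T$ are together at most $e^{\nu s}$ for small $\alpha$. ∎

### B.3 Proof of Lemma 4

Condition on the responses and on $\bar F$, and assume $\mathsf G$ and $|\bar F|^2\le s$. The operator $\mathcal R$ is now fixed. Let $\pi$ be the conditional law of $F=\bar F+\zeta$ under $\mathbb P_1$, further conditioned on the ball $\mathsf B=\{|\zeta|^2\le12rn\}$. Its density in $\zeta\in H^\perp$ is proportional to
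$$\exp\big(-|\zeta|^2/2+\Phi(\bar F+\zeta)\big)\,\mathbf 1_{\mathsf B}.$$
Thus (F1)–(F4) apply. Since $\mathsf T\subset\mathsf B$, it suffices to bound the probability in the lemma under $\pi$. Let $\mu$ and $\Gamma$ be the mean and covariance of $F$ under $\pi$. By (F1), $\|\Gamma\|\le2$.

**Step 1: the mean.** Since $\Phi$ is even, the density of $-\zeta$ is obtained by replacing $\bar F$ with $-\bar F$. The logarithm of the ratio of the two densities has gradient of norm at most $2\nu|\bar F|$. By (F3), $2|\mathbb E\zeta|\le4\nu|\bar F|$. Hence
$$|\mu|\le2\sqrt s. \tag{9}$$

**Step 2: the cross-covariances.** Write $\langle K,\Theta(F')\rangle=\frac12\langle F',AF'\rangle$ with $A$ symmetric. In the block decomposition by modes, the diagonal blocks of $A$ vanish, and
$$A_{23}(jb,kc)=\sum_a\mathcal S_{abc}\,K_1(a,j,k).$$
Thus $|A_{23}|\le\sigma|K_1|$. The other blocks are analogous, so $|A|\le\sqrt2\,\sigma|K|$. Also $\|A\|\le\nu$.

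Let $\gamma$ be the Gaussian law obtained from $\pi$ by dropping both the quartic part of $\Phi$ and the restriction to $\mathsf B$. Its covariance differs from the projection onto $H^\perp$ by at most $|A|/(1-\nu)$ in Frobenius norm. Under $\gamma$ we have $|\mathbb E\zeta|\le\sqrt s$ and $\mathbb E|\zeta|^2\le6rn$, so $\gamma(\mathsf B)\ge1/2$.

On $\mathsf B$, the quartic part has gradient of norm at most $C\theta^2sn^{3/2}=C\sqrt\alpha\,\theta n\sqrt s$. Apply (F3) to $\pi$ and $\gamma(\cdot\mid\mathsf B)$, and then to $\gamma(\cdot\mid\mathsf B)$ and $\gamma$:
$$W_2(\pi,\gamma)\lesssim\sqrt\alpha\,\theta n\sqrt s+1 .$$
The projection onto $H^\perp$ is block diagonal. Hence (6) and the bound on $|K|$ give
$$g:=\big(|\Gamma_{12}|^2+|\Gamma_{13}|^2+|\Gamma_{23}|^2\big)^{1/2}\le(\sigma+C\sqrt\alpha)\,\theta n\sqrt s+C. \tag{10}$$

**Step 3: the main term.** Let $u_a,v_b,w_c$ be the columns of $U,V,W$. Decompose
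$$\mathcal X(F)=\mathcal X^{\rm m}_1+\mathcal X^{\rm m}_2+\mathcal X^{\rm m}_3+\mathcal X^{\rm p},\qquad\mathcal X_1^{\rm m}=\sum_{a,b,c}\mathcal S_{abc}\,u_a\otimes\operatorname{Cov}_\pi(v_b,w_c).$$
Here $\mathcal X_2^{\rm m}$ and $\mathcal X_3^{\rm m}$ are defined in the same way with the vector in mode 2 or 3, and $\mathcal X^{\rm p}$ is the remainder. Let $\mathcal X^{\rm m}$ be the sum of the three main terms.

On $\mathsf T$,
$$|\mathcal X_1^{\rm m}|\le\|U\|\,\sigma|\Gamma_{23}|\le(1+C\sqrt\alpha)\sqrt n\,\sigma|\Gamma_{23}| .$$
The inner product of two different main terms is a sum of $O(1)$ expressions such as
$$u_a^\top\operatorname{Cov}(u_{a'},w_{c'})\operatorname{Cov}(v_b,w_c)^\top v_{b'}.$$
Each is $O(n)$ because $\|\Gamma\|\le2$. Therefore $|\mathcal X^{\rm m}|\le(1+C\sqrt\alpha)\sqrt n\,\sigma g+C\sqrt n$.

Next, $|Q_T\mathcal X^{\rm m}|$ is at most the sum of the norms of the projections onto the slices of the three modes. For a given main term, projecting the vector leaves norm at most $\sqrt s$. Projecting one side of a covariance block leaves Frobenius norm at most $2\sqrt T$. Thus $|Q_T\mathcal X^{\rm m}|\lesssim\sqrt s\,g+\sqrt{nT}$.

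By Lemma 1(b), (2) and (10), on $\mathsf T$,
$$\theta|\mathcal R\mathcal X^{\rm m}|\le\theta|\mathcal X^{\rm m}|+\theta|Q_T\mathcal X^{\rm m}|\le\big(\sigma^2\theta^2n^{3/2}+C\sqrt\alpha\big)\sqrt s=(\tau+C\sqrt\alpha)\sqrt s. \tag{11}$$

**Step 4: the remainder.** The tensor $\mathcal X^{\rm p}$ is a combination, with coefficients $\mathcal S_{abc}$, of $r^3$ tensors $\mathcal W$. Each $\mathcal W$ equals $u\otimes v\otimes w$ minus its three vector-times-covariance terms, for some columns $u,v,w$.

Let $\mathcal N$ be an independent standard Gaussian tensor. Apply (F4) with $q=s$ to the mean-zero polynomial
$$f(\mathcal N,F)=\langle\mathcal N,\mathcal R\mathcal W\rangle$$
under the product measure.

A nonzero block of an expected derivative of $f$ differentiates once in $\mathcal N$ and at most once in each of $u,v,w$. Because the covariance terms were subtracted, such a block is the four-index array $\mathcal R$ with the means of the undifferentiated vectors inserted. There is one additional term, in the first derivative. It is $\mathcal R\mathcal K$, where $\mathcal K$ is the third central moment of $(u,v,w)$.

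By (F1) and Cauchy–Schwarz, $\|\mathcal M_1(\mathcal K)\|\le4$. This unfolding has rank at most $n$, so $|\mathcal R\mathcal K|\le8\sqrt n$.

For the other terms, consider a partition with $j$ blocks. Suppose that the block containing the index of $\mathcal N$ has $i$ further indices, and that $k$ means have been inserted. Then $(j-1)+k\le3-i$. By (9) and Lemma 1(c), the contribution to (F4) is at most
$$C\,s^{j/2}s^{k/2}N_i\le C\sqrt s\cdot s^{(3-i)/2}N_i\lesssim\sqrt s\cdot\sqrt n\,s .$$
The last inequality holds for each $i\in\{0,1,2,3\}$ because $T\le s\le n$.

Given $F$, the variable $f$ is Gaussian with standard deviation $|\mathcal R\mathcal W|$. Hence $\|f\|_{L^s}\gtrsim\sqrt s\,\big\||\mathcal R\mathcal W|\big\|_{L^s}$. It follows that $\big\||\mathcal R\mathcal X^{\rm p}|\big\|_{L^s(\pi)}\lesssim\sqrt n\,s$. By Markov's inequality, except with $\pi$-probability $e^{-s}$,
$$\theta|\mathcal R\mathcal X^{\rm p}|\lesssim\theta\sqrt n\,s=\sqrt{\alpha s}.$$
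Together with (11), this proves the lemma. ∎

## C Proofs for Tensor Regression

### C.1 Proof of Lemma 5

Let $\beta_t=|P_t\mathcal X_\star|^2$ and $p_t=(\langle\mathcal A_i,P_t\mathcal X_\star\rangle)_{i\le m}\in\mathbb R^m$. Let $t_*$ be the last round with $\beta_t\le\beta$. Since $\beta_t$ is determined before the $t$-th response, $t_*$ is a stopping time. The event in the lemma is $\{t_*<T\}$.

Run the algorithm, with its input $y$ held fixed, on an unconditioned Gaussian design. Use the resulting transcript law as a reference. Given the first $t$ responses, the vector $(\langle\mathcal A_i,\mathcal X_\star\rangle)_i$ has law $\mathcal N(p_t,(1-\beta_t)I)$. By Bayes' formula, the density of $\mathbb P_{\rm reg}$ with respect to the reference is
$$(1-\beta_t)^{-m/2}\exp\Big(\frac{|y|^2}2-\frac{|y-p_t|^2}{2(1-\beta_t)}\Big).$$
The density of $\mathbb P_{\rm sp}$ is $\exp(\langle y,p_t\rangle-\beta_t|y|^2/2)$. With $\xi_t=p_t-\beta_ty$, their ratio is
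$$\varrho_t=(1-\beta_t)^{-m/2}\exp\Big(-\frac{|\xi_t|^2}{2(1-\beta_t)}\Big).$$

Under $\mathbb P_{\rm sp}$, the increments of $\xi_t$ are conditionally $\mathcal N(0,(\beta_t-\beta_{t-1})I)$. Add to $\xi_{t_*}$ one more Gaussian increment of variance $\beta-\beta_{t_*}$. The result $\xi$ is exactly $\mathcal N(0,\beta I)$. By the convolution rule for Gaussian densities, $\varrho_{t_*}$ is the conditional expectation of $(1-\beta)^{-m/2}e^{-|\xi|^2/(2(1-\beta))}$. Jensen's inequality gives
$$\mathbb E_{\rm sp}\varrho_{t_*}^2\le(1-\beta)^{-m}\Big(1+\frac{2\beta}{1-\beta}\Big)^{-m/2}=(1-\beta^2)^{-m/2}\le e^{m\beta^2}.$$
The lemma follows from Cauchy–Schwarz. ∎

### C.2 Proof of Theorem 2

Split each $\mathcal A_i$ into its components along and orthogonal to $\mathcal X_\star$. This gives $\mathcal Y=\lambda\mathcal X_\star+\mathcal Z$, where $\mathcal Z$ is standard Gaussian and $\lambda=|y|-\langle\mathcal Z,\mathcal X_\star\rangle$. With probability $1-o(1)$ we have $\lambda=(1+o(1))\sqrt m$, and a net argument bounds the tensor spectral norm by $\|\mathcal Z\|\lesssim\sqrt n$.

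**Local refinement.** We use two published facts.

- If $m\ge C(nr+r^3)$, the measurement map divided by $\sqrt m$ satisfies the rank-$2r$ tensor restricted isometry property with a small constant, with probability $1-o(1)$ [RSS17, Theorem 2].
- Under this property, ScaledGD with a constant step size converges linearly at a constant rate from every multilinear-rank-$(r,r,r)$ tensor within distance $c\,\sigma_{\min}(\mathcal X_\star)$ of $\mathcal X_\star$ [TMP+22, Lemmas 4 and 8]. Here $\sigma_{\min}$ is the smallest nonzero singular value of the unfoldings.

Each ScaledGD iteration costs at most $3r$ slices. Suppose that projections $P_V,P_W$ of rank at most $r$ satisfy
$$|\mathcal X_\star-(I,P_V,P_W)\cdot\mathcal X_\star|\le\eta. \tag{12}$$
The tensor $(I,P_V,P_W)\cdot\mathcal Y/\sqrt m$ costs $r$ slices, and it lies within $\eta+C\sqrt{n/m}+o(1)$ of $\mathcal X_\star$. Truncated higher-order SVD increases this error by a factor of at most $1+\sqrt3$. Thus (12), with $\eta$ and $n/m$ small in terms of $r$ and $\kappa$, suffices for linear convergence.

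**Part (a).** Let $M_k=\mathcal M_k(\mathcal X_\star)$, $Z_k=\mathcal M_k(\mathcal Z)$ and $\tau=\lambda^2\sigma_{\max}^2(\mathcal X_\star)/n^{3/2}$. Then $\tau\ge\tau_0:=1+\varepsilon/2$, and
$$G_k=\lambda^2n^{-3/2}M_kM_k^\top+E_k+E_k',\qquad E_k=n^{-3/2}(Z_kZ_k^\top-n^2I).$$
The Gaussian singular value bounds [DS01] give $\|E_k\|\le2+o(1)$. Since $M_k$ has rank $r$, they also bound the cross term by $\|E_k'\|\lesssim\sqrt\tau\,n^{-1/4}$. Projecting out the row space of $M_k$ shows that $G_k\succeq-(2+o(1))I$. Hence $G_k+3I$ is positive semidefinite.

Choose the mode attaining $\sigma_{\max}$, with top left singular vector $u$. Fix $x\in(2,\tau_0+1/\tau_0)$. The matrix $E_k$ is orthogonally invariant, and its spectral distribution converges to the semicircle law [BY88]. Therefore
$$u^\top(xI-E_k)^{-1}u\ \to\ \frac{x-\sqrt{x^2-4}}2>\frac1{\tau_0},$$
which implies $\lambda_{\max}(\tau uu^\top+E_k)>x$. This eigenvalue is also at least $\tau-2-o(1)$. The two bounds together give $\lambda_{\max}(G_k)\ge2+c_\varepsilon\tau$.

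For a positive semidefinite matrix, $O(\eta^{-1}\log n)$ power steps from a random start reach a $(1-\eta)$ fraction of the top eigenvalue with probability $1-o(1)$ [KW92]. With $\eta$ small in terms of $\varepsilon$, the selected vector has $\hat u^\top G_1\hat u\ge2+c_\varepsilon\tau/2$. Consequently the matrix $M_\star=\mathcal X_\star(\hat u,\cdot,\cdot)$ satisfies
$$|M_\star|^2\ge\tfrac13c_\varepsilon\,\sigma_{\max}^2(\mathcal X_\star).$$
It has rank at most $r$, and $\|\mathcal Y(\hat u,\cdot,\cdot)-\lambda M_\star\|\le\|\mathcal Z\|=o(\lambda)$. So $|\widehat M/\lambda-M_\star|=o(1)$, and the correlation is $|M_\star|-o(1)$. If $r=1$, the singular vectors of $\widehat M$ give (12) with $\eta=o(1)$.

**Part (b).** Let $O\in\mathbb R^{n\times L}$ hold the slice directions, and let $U_\star$ be an orthonormal basis of the mode-1 space of $\mathcal X_\star$. With probability $1-o(1)$, the smallest singular value of $O^\top U_\star$ is at least $\sqrt{L/(2n)}$.

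Let $\mathcal D$ be the difference between the best approximation in Step 2 and $\lambda(O^\top,I,I)\cdot\mathcal X_\star$. It has multilinear rank at most $2r$. By optimality,
$$|\mathcal D|^2\le2\langle(O^\top,I,I)\cdot\mathcal Z,\mathcal D\rangle\le2(2r)^{3/2}\|\mathcal Z\|\,|\mathcal D| .$$
The best approximation is fixed by $(I,P_V,P_W)$. Therefore
$$\lambda\sqrt{L/(2n)}\ |\mathcal X_\star-(I,P_V,P_W)\cdot\mathcal X_\star|\le|\mathcal D|\lesssim\sqrt n .$$
This is (12) with $\eta\lesssim n/\sqrt{mL}\le C_{r,\kappa}^{-1/2}$. Taking $C_{r,\kappa}$ large completes the proof. ∎
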